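# Uniform Convergence of Multi-item Demand with (or without) Bounded Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bidder with independent values in $[0,1]$ for $m$ items, and ask how many samples are needed to predict her choice from all deterministic menus simultaneously, with ties broken in a fixed order. An argument of Cai and Daskalakis shows that $\tilde O(m^2/\epsilon^2)$ samples determine the distribution of her choice to within $\epsilon$ in total variation, and hence the revenue to within $\epsilon m$. We show that for small $\epsilon$ and constant confidence, the sample complexity of both tasks is $m^{4/3}/\epsilon^2$, up to factors polylogarithmic in $m$. If the values have $b\ge 12\log_2 m$ bits, it is $m^{5/4}\min\{b,m^{1/3}\}^{1/4}/\epsilon^2$, up to such factors.

The lower bounds hold for every estimator. They apply already to item pricing for constrained additive bidders, when the estimates must be accurate for all feasibility constraints at once. The upper bounds are attained by the product of the empirical marginals. They also improve the known uniform convergence bound for sequential posted price mechanisms with entry fees and constrained additive bidders.

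## 1 Introduction

A seller who has sampled a bidder's values would like to use the samples as a model of that bidder. The model should predict what she will buy and pay under any offer, including an offer designed after the samples were seen. This is a question of uniform convergence.

For mechanisms with few parameters, uniform convergence follows from pseudo-dimension bounds [3, 11]. A general deterministic mechanism, however, has a price for each of $2^m$ bundles. When values are correlated, exponentially many samples are needed even for approximate revenue maximization [5].

Cai and Daskalakis [4] showed that independence across items removes this obstacle. When one item's value increases, a constrained additive bidder changes her purchase at most once. They deduced that an error of $\xi$ in each marginal, in Kolmogorov distance, changes the distribution of her purchase by at most $2m\xi$ [4, Lemma 4]. This holds for every feasibility constraint, price vector and entry fee, and the proof works for every deterministic menu. Consequently $\tilde O(m^2/\epsilon^2)$ samples give a single model that is $\epsilon$-accurate for all of them. Their revenue stability theorem for sequential mechanisms [4, Theorem 3] rests on this lemma.

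The factor $m$ in the lemma is necessary. If every value is $1$ and the grand bundle costs $m-\frac12$, moving mass $\xi$ to zero in each marginal lowers the probability of a sale from $1$ to $(1-\xi)^m$. Sampling errors are random, though, so one might hope that a nearly linear number of samples suffices.

Later work gives some support to this hope. Gonczarowski and Weinberg [6] learn near-optimal mechanisms by rounding the values. Guo, Huang, Tang and Zhang [7] show that $O(mk/\epsilon^2)$ samples learn a product distribution in total variation when each marginal has $k$ support points. For arbitrary marginals, Holzman, Moran and Shlimovich [8] study the general class of events with bounded VC dimension on axis-parallel lines. Under product distributions their upper bound is quadratic in the dimension and their lower bound is linear.

**Our results.** We show that neither the linear nor the quadratic rate is correct for menus. Up to factors polylogarithmic in $m$, and for small $\epsilon$:

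- for arbitrary independent values in $[0,1]$, the sample complexity is $m^{4/3}/\epsilon^2$;
- for $b$-bit values with $b\ge12\log_2m$, it is $m^{5/4}\min\{b,m^{1/3}\}^{1/4}/\epsilon^2$. In particular, the exponent is $5/4$ when such a $b$ is polylogarithmic in $m$.

It follows that evaluating all deterministic mechanisms is polynomially harder, at fixed accuracy, than finding a good one. Indeed, $O(m/\epsilon^4)$ samples suffice to find one within $O(\epsilon m)$ of the best. One rounds values to multiples of $\epsilon^2$, applies [7], and discounts prices by a factor $1-\epsilon$, as in an argument attributed to Nisan [2].

Our lower bound uses the full uniformity of [4, Lemma 4]: the constraint, or the menu, ranges over all possibilities. We do not claim a superlinear bound for item pricing under one fixed, known constraint.

**Roadmap and Technical Ideas.** Section 4 proves the lower bound. We build a random menu under which the bidder's choice performs a statistical test on her own values. The randomness is Gumbel noise, so her choice follows the classical logit formula [10]. We run $L$ tests at widely separated scales of value, each examining $\kappa$ features of every marginal. Convexity of utility limits the weight of a feature in our construction to about $1/(L\kappa^2)$. A useful test needs weight about $\sqrt{L/m}$. We can therefore test $L\kappa\approx(mL)^{1/4}$ features per item, for any $L\le m^{1/3}$.

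Section 5 proves the upper bound. We expand the sampling error in piecewise linear wavelets, in the manner of Alpert [1]. An item's error matters only near the value at which the bidder starts to buy it. We localize the error there and compute a second moment, which involves only two-item menus. Two kinds of wavelets also require a martingale argument across scales, which is given in Appendix A. Section 6 treats several bidders.

## 2 Preliminaries

A type is a vector $x\in[0,1]^m$ drawn from a product distribution $D=\times_iD_i$. We write $x(S)=\sum_{i\in S}x_i$. We call $D$ a **$b$-bit** distribution if all values are multiples of $2^{-b}$, where $b=\infty$ means no restriction. Given $N$ samples, $\hat D$ is the product of the $m$ empirical marginals.

**Definition 1.** A **menu** is a finite nonempty list of options $(S,p)$, with $S\subseteq[m]$ and $p\in\mathbb R$. Type $x$ chooses the first option that maximizes $x(S)-p$. We let $\mathrm{dist}(D,D')$ be the supremum, over all menus, of the total variation distance between the laws of the chosen option under $D$ and $D'$.

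A *deterministic mechanism* for an additive bidder is a menu with nonnegative prices that contains $(\emptyset,0)$. Its revenues under $D$ and $D'$ differ by at most $m\cdot\mathrm{dist}(D,D')$.

A *constrained additive* bidder has a downward closed family $\mathcal I$ and values $S$ at $\max\{x(S'):S'\subseteq S,\ S'\in\mathcal I\}$. We assume she breaks ties between purchases in a fixed order. Item prices and an entry fee then present her with a menu. For each purchase $S$ and feasible $S'\subseteq S$, it offers $S'$ at the total cost of $S$, and it also offers $(\emptyset,0)$.

Suppose every bundle appears in a menu, which we can arrange using prohibitive prices. The **threshold** $\tau_i(x_{-i})$ is the best utility among options without $i$, minus the best utility among options with $i$ evaluated at $x_i=0$. Part (a) of the next lemma is the observation behind [4, Lemma 4].

**Lemma 1.**

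(a) Given $x_{-i}$, one option without $i$ is chosen for all $x_i<\tau_i$, and one option with $i$ is chosen for all $x_i>\tau_i$.

(b) Fix all coordinates but $x_i$ and $x_j$. There is a segment of slope $\pm1$, possibly a single point, such that the curve $x_i=\tau_i(x_j)$ is this segment extended by two rays parallel to the $x_j$-axis. The curve $x_j=\tau_j(x_i)$ is the same segment extended by two rays parallel to the $x_i$-axis. In the interior of the segment, the two options in (a) disagree on item $j$.

In particular, $\tau_i$ is monotone and $1$-Lipschitz along each coordinate line.

*Proof.* Part (a) is immediate. For (b), let $a_{00},a_{10},a_{01},a_{11}$ be the best utilities at $x_i=x_j=0$ among options containing neither item, only $i$, only $j$, and both. Then
$$\tau_i=\max\{a_{00},a_{01}+x_j\}-\max\{a_{10},a_{11}+x_j\},$$
and symmetrically for $\tau_j$. If $a_{00}+a_{11}<a_{10}+a_{01}$, the sloped part of both curves is the boundary between buying only $i$ and buying only $j$. If the reverse inequality holds, it is the boundary between buying both and buying neither. Under equality both thresholds are constant. $\square$

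## 3 Summary of Our Results

Let $K=\left(m\cdot\min\{b,m^{1/3}\}\right)^{1/4}$.

**Theorem 1.** Let $m$ be sufficiently large, $0<\epsilon\le2^{-23}$, and $12\log_2m\le b\le\infty$. Consider an algorithm that receives $N$ samples from an arbitrary $b$-bit product distribution. Suppose that with probability at least $2/3$ it estimates the revenue from one constrained additive bidder to within $\epsilon m$, simultaneously for all constraints $\mathcal I$ and all item prices in $[0,1]$. Then
$$N=\Omega\left(\frac{m^{5/4}\min\{b/\log m,\ m^{1/3}\}^{1/4}}{\epsilon^2}\right).$$
The same bound holds for estimating the revenue of all deterministic mechanisms for an additive bidder to within $\epsilon m$. It also holds for producing any $D'$ with $\mathrm{dist}(D,D')\le\epsilon$.

**Theorem 2.** Let $m\ge2$ and $1\le b\le\infty$, and let $N$ be a power of two. For every $b$-bit product distribution $D$, with probability at least $1-\delta$,
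$$\mathrm{dist}(D,\hat D)\le O(\log^7m)\sqrt{\frac{mK}{N}}+\sqrt{\frac{m\ln(1/\delta)}{2N}}.$$

| Values | Bound from [4] | Theorem 1 | Theorem 2 |
|---|---|---|---|
| arbitrary in $[0,1]$ | $\tilde O(m^2/\epsilon^2)$ | $\Omega(m^{4/3}/\epsilon^2)$ | $\tilde O(m^{4/3}/\epsilon^2)$ |
| $b$ bits, $12\log_2m\le b\le m^{1/3}$ | $\tilde O(m^2/\epsilon^2)$ | $\tilde\Omega(m^{5/4}b^{1/4}/\epsilon^2)$ | $\tilde O(m^{5/4}b^{1/4}/\epsilon^2)$ |

*Table 1: Sample complexity for one bidder at constant confidence. Tildes hide powers of $\log m$ only.*

## 4 Constrained Additive Bidders: A Superlinear Lower Bound

We construct many nearby product distributions, any two of which have noticeably different revenues under some constraint and item prices. Set
$$d=\lfloor m/3\rfloor,\qquad L=\left\lfloor\min\left\{\frac{b}{12\log_2m},\,d^{1/3}\right\}\right\rfloor,\qquad\gamma=2^{-11}\sqrt{L/d}.$$
Let $\kappa$ be the largest power of two with $\kappa^4L^3\le d$. Then $L\kappa\ge(dL)^{1/4}/2$ and $\gamma\le2^{-11}/(L\kappa^2)$. Let $B$ be the least power of two that is at least $d^5$. Put $s_\ell=B^{-\ell}$ and $u_a=(a+1)/(4\kappa)$ for $0\le a\le2\kappa+1$, and let $b_0=(L+1)\log_2B$. For large $m$ we have $b_0\le\min\{b,m-2d\}$.

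Fix $0<\alpha\le1/\sqrt d$. For $\theta\in\{\pm1\}^{[d]\times[L]\times[\kappa]}$, the distribution $D_\theta$ has three kinds of items.

- There are $d$ *main* items. Item $i$ draws a uniform level $\ell\in[L]$, a uniform index $q\in[\kappa]$, and a sign $\xi_i$ with mean $\alpha\theta_{i\ell q}$. Its value is $s_\ell u_{2q}$ if $\xi_i=1$, and $s_\ell u_{2q-1}$ otherwise.
- There are $b_0$ *coins*, with fixed values $2^{-1},\dots,2^{-b_0}$.
- There are $d$ *premium* items, with fixed value $1$.

Any remaining items have value zero and belong to no feasible set. Each $D_\theta$ is a $b$-bit product distribution. By additivity of divergence and Pinsker's inequality,
$$\mathrm{KL}(D_\theta\|D_{\theta'})\le4\alpha^2d,\qquad\|D_\theta-D_{\theta'}\|_{TV}\le2\alpha\sqrt d.\tag{1}$$

### 4.1 A Menu that Tests the Distribution

For a distribution $w$ on $\{0,u_0,\dots,u_{2\kappa+1}\}$, let $\psi_w(y)=\mathbb E_{t\sim w}[e^{-\min\{y,t\}}]$. We first show that this function can be perturbed separately at each possible value.

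**Lemma 2.** There is a positive function $\psi$ with the following property. For each $g\in\{0,\pm1\}^{2\kappa}$ there is a distribution $w$, with $w(0)=1-\frac1{2L}$ and all masses at least $\frac1{16L\kappa}$, such that
$$\psi_w(u_a)=e^{\gamma g_a}\psi(u_a)\quad(1\le a\le2\kappa),\qquad\psi_w(y)=\psi(y)\quad(y=0\text{ or }y\ge1).$$

*Proof.* Let $w_0$ spread mass $\frac1{2L}$ evenly over the $u_a$ and put the rest at $0$. Thus $w_0(u_a)\ge\frac1{8L\kappa}$. Set $\psi=\psi_{w_0}$ and $v_a=e^{-u_a}$.

Let $P$ be the piecewise linear function with knots $v_a$ that equals $(e^{\gamma g_a}-1)\psi(u_a)$ at $v_a$ for $1\le a\le2\kappa$, and vanishes at and beyond the two extreme knots. We have $|P|\le2\gamma$, and the knots are at least $1/(11\kappa)$ apart. So the change of slope $c_a$ at $v_a$ satisfies $|c_a|\le88\gamma\kappa\le\frac1{16L\kappa}$.

Since $P$ has compact support, $\sum c_a=\sum c_av_a=0$ and $P(v)=\sum_ac_a\max\{v,v_a\}$. Take $w(u_a)=w_0(u_a)+c_a$. Then $\psi_w(y)=\psi(y)+P(e^{-y})$, as required. $\square$

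Fix $\theta,\theta'$ that differ in at least a quarter of their coordinates, and let $\phi=(\theta-\theta')/2$. For each main item $i$, level $\ell$ and sign $\sigma$, let $w^\sigma_{i\ell}$ be given by Lemma 2 with $g_{2q}=-g_{2q-1}=\sigma\phi_{i\ell q}$.

An *offer* is a pair $(\sigma,t)$ with $\sigma=\pm1$ and $t\in\{0,u_0,\dots,u_{2\kappa+1}\}^d$. At stage $\ell\in[L]$ it carries the rebate
$$r_\ell(\sigma,t)=\sum_i\ln w^\sigma_{i\ell}(t_i)+G_{\ell,\sigma,t},$$
where the $G$'s are independent standard Gumbel variables. We use the logit formula [10]: among independently Gumbel-perturbed numbers $a_\omega$, the one indexed by $\omega$ wins by a margin of at least $\eta\ge0$ with probability
$$\frac{e^{a_\omega}}{e^{a_\omega}+e^\eta\sum_{\omega'\ne\omega}e^{a_{\omega'}}}.\tag{2}$$

A *plan* selects one offer $(\sigma_\ell,t_\ell)$ at each stage. It charges $\sum_\ell s_\ell t_{\ell i}$ for main item $i$ and pays the bidder $\sum_\ell s_\ell r_\ell(\sigma_\ell,t_\ell)$. Write $y_{\ell i}=(x_i-\sum_{\ell'<\ell}s_{\ell'}t_{\ell'i})^+/s_\ell$. By telescoping, her best utility from the main items under the plan is
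$$V=\sum_{i\le d}x_i+\sum_\ell s_\ell\Big[r_\ell(\sigma_\ell,t_\ell)-\sum_{i\le d}\min\{y_{\ell i},t_{\ell i}\}\Big].\tag{3}$$

The *greedy plan* maximizes the brackets one at a time, for $\ell=1,\dots,L$. In doing so it replaces $y_{\ell i}$ by $\bar y_{\ell i}$, which is $0$ if item $i$ has level greater than $\ell$ and is $y_{\ell i}$ otherwise. Finally, draw one uniform $\Theta\in[-1,1]$, and call a plan *marked* if $\sin(L^{-1/2}\sum_\ell\sigma_\ell)\ge\Theta$.

**Lemma 3.** The probability that the greedy plan is marked is larger under $D_\theta$ than under $D_{\theta'}$ by at least $2^{-18}\alpha\sqrt d$.

*Proof.* By (2), given $x$ and the earlier stages, the greedy offer at stage $\ell$ has law proportional to
$$\prod_iw^\sigma_{i\ell}(t_i)\,e^{-\min\{\bar y_{\ell i},t_i\}}.$$
Say that item $i$ is *charged* at this stage if $t_i\ne0$. There are three cases.

- If its level exceeds $\ell$, then $\bar y_{\ell i}=0$. It is charged with probability $\frac1{2L}$, independently of $x$, the past, $\sigma_\ell$ and the other items.
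- If its level is $\ell$, then $\bar y_{\ell i}=0$ if it was charged earlier, and $\bar y_{\ell i}=x_i/s_\ell$ otherwise.
- If its level is $\ell'<\ell$, then $\bar y_{\ell i}=0$ or $\bar y_{\ell i}\ge1$. Indeed, its residual value after stage $\ell'$ is zero or at least $s_{\ell'}/(4\kappa)$, and later stages subtract at most $2s_{\ell'}/B$.

Let $\phi_i$ be the entry of $\phi$ at the level and index drawn by item $i$. Let $A_\ell$ consist of the items of level $\ell$ that have $\phi_i\ne0$ and were not charged earlier, and put $n_\ell=|A_\ell|$. Summing over $t$ and applying Lemma 2, the conditional mean of $\sigma_\ell$ is $\tanh(\gamma\sum_{i\in A_\ell}\phi_i\xi_i)$.

Now condition only on the levels, the indices, and the indicators of charges made to items before their own levels. The law of these data is the same under $\theta$ and $\theta'$. Given them, the signs $\phi_i\xi_i$ for $i\in\bigcup A_\ell$ are independent, with mean $\alpha$ under $\theta$ and $-\alpha$ under $\theta'$. Hence the $\sigma_\ell$ are independent, with means $\eta_\ell\ge0$ under $\theta$ and $-\eta_\ell$ under $\theta'$.

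To estimate $\eta_\ell$, differentiate with respect to the common mean of the signs, over $[0,\alpha]$. The derivative is
$$\tfrac{n_\ell}2\,\mathbb E\big[\tanh(\gamma(W+1))-\tanh(\gamma(W-1))\big],$$
where $W$ is a sum of $n_\ell-1$ of the signs. We have $1-y^2\le\tanh'y\le1$ and $\mathbb E(|W|+1)^2\le4n_\ell$. Therefore
$$\alpha\gamma n_\ell(1-4\gamma^2n_\ell)\le\eta_\ell\le\alpha\gamma n_\ell.$$
Each $n_\ell$ is a sum of independent indicators and has mean at most $d/L$, so $\mathbb En_\ell^2\le(2d/L)\mathbb En_\ell$. An item escapes all earlier charges with probability at least $1/2$, so $\sum\mathbb En_\ell\ge d/8$. It follows that $\sum\mathbb E\eta_\ell\ge\alpha\gamma d/16$.

Put $a=L^{-1/2}$. Under $\theta$, the conditional mean of $\sin(a\sum\sigma_\ell)$ is the imaginary part of $\prod_\ell(\cos a+\mathrm i\,\eta_\ell\sin a)$. This product has modulus at least $\cos^La\ge1/2$. Its argument $\sum\arctan(\eta_\ell\tan a)$ lies between $\frac a2\sum\eta_\ell$ and $1$. So its imaginary part is at least $\frac a8\sum\eta_\ell$. Under $\theta'$ the sign is reversed. The marking probabilities thus differ by at least $a\alpha\gamma d/128=2^{-18}\alpha\sqrt d$. $\square$

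### 4.2 From Plans to Item Prices

**Lemma 4.** There are a constraint $\mathcal I$ and item prices in $[0,1]$ whose revenues under $D_\theta$ and $D_{\theta'}$ differ by at least $2^{-21}\alpha\sqrt d\cdot m$.

*Proof.* Fix $x$ in the common support. Call the Gumbel variables *good for $x$* if all rebates have absolute value at most $d^2$ and every greedy stage is won by a margin of at least $d^{-2}$. By (2) and the Gumbel tail bound, this fails with probability at most
$$L/d^2+4L(2\kappa+3)^de^{-d^2/2}\le1/d.$$

Suppose they are good. Replacing $y$ by $\bar y$ changes a bracket in (3) by an amount in $[0,d/B]$, and every bracket has absolute value at most $2d^2$. A plan that first departs from the greedy plan at stage $\ell$ therefore has $V$ smaller by at least
$$s_\ell\left(d^{-2}-d/B-8d^2/B\right)\ge s_L/(2d^2).\tag{4}$$

We now define $\mathcal I$. If some rebate exceeds $d^2$ in absolute value, take $\mathcal I=\{\emptyset\}$. Otherwise, for each plan and each set $S$ of main items, the number
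$$c=\tfrac12+\sum_\ell s_\ell\Big(r_\ell(\sigma_\ell,t_\ell)-\sum_{i\in S}t_{\ell i}\Big)$$
lies in $(0,1)$. Form a set from $S$, the coins given by the first $b_0$ binary digits of $c$, and, if the plan is marked, all premium items. Let $\mathcal I$ be the downward closure of these sets. Premium items cost $1-2^{-b_0}/d$ each, and other items are free.

Every item in these sets has positive surplus, so the bidder's best feasible set is one of them. Her payment is thus $0$ or $d-2^{-b_0}$. The surplus of each such set is within $2^{-b_0}=s_L/B$ of $x(S)+c$, and the maximum of $x(S)+c$ over $S$ is $V+\frac12$. By (4), when the Gumbel variables are good for $x$, she pays exactly when the greedy plan is marked.

For each $x$, the probabilities of paying and of marking therefore differ by at most $1/d$. By Lemma 3 and (1), the probabilities of paying under $D_\theta$ and $D_{\theta'}$ differ by at least
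$$2^{-18}\alpha\sqrt d-4\alpha/\sqrt d\ge2^{-19}\alpha\sqrt d.$$
Some realization of the Gumbel variables and $\Theta$ achieves this difference. Since $d-1\ge m/4$, the lemma follows. $\square$

*Proof of Theorem 1.* Take $\alpha=2^{23}\epsilon/\sqrt d$. By the Gilbert–Varshamov bound, there are at least $e^{dL\kappa/8}$ vectors $\theta$ that pairwise differ in at least a quarter of their coordinates. By Lemma 4, estimates accurate to within $\epsilon m$ identify which of them generated the samples. Fano's inequality (see [12]) and (1) give
$$4\alpha^2dN+\ln2\ge\tfrac23\cdot dL\kappa/8.$$
Hence $N=\Omega(d(dL)^{1/4}/\epsilon^2)$.

The menu that offers each feasible set at its total price earns the same revenue from an additive bidder. This proves the other two statements. $\square$

## 5 Uniform Convergence for All Deterministic Menus

By adding worthless items we may assume that $m$ is large. We round $K$ up to a power of two. Then $8\le K\le m$, and
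$$K^4\ge m,\qquad\text{and either }K^3\ge m\text{ or }K^4\ge mb.\tag{5}$$

### 5.1 Reduction to a Single Resolution

Suppose each of $d\le m$ items has $2N$ points with $b$-bit values, sorted by value, with repetitions allowed. Let the $x_i$ be independent uniform points. We write $x_i$ both for a point and for its value.

For a power of two $k\le 2N$, divide each item's points into $k$ equal consecutive **cells**. A cell $c$ has extreme values $l_c\le r_c$ and width $r_c-l_c$. Put $I=d/k$.

Throughout, $f\in[0,1]$ is a function of the option chosen from some menu. There are finitely many profiles. Without changing any choice, we may therefore assume that every bundle is offered and that no two options ever tie.

Given $x_{-i}$, Lemma 1(a) shows that $f$ is constant on all cells of item $i$ but at most one. So if functions $h_i$ have mean zero and $\mathbb E[|h_i|\mid c]\le a$ on each cell $c$, then
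$$\Big|\mathbb E\Big[f\sum_ih_i(x_i)\Big]\Big|\le aI.\tag{6}$$
The next lemma improves this estimate when the first moments also vanish.

**Lemma 5.** Let $k\le m$. Suppose that $\mathbb E[h_i\mid c]=\mathbb E[x_ih_i\mid c]=0$ and $\mathbb E[h_i^2\mid c]\le1$ for every item $i$ and each of its cells $c$. Then
$$\Big|\mathbb E\Big[f\sum_ih_i(x_i)\Big]\Big|=O(\log^{11/2}m)\sqrt{IK}.$$

*Proof of Theorem 2.* Let $\hat D'$ be built from an independent sample. Its mean is $D$, so Jensen's inequality gives $\mathbb E\,\mathrm{dist}(D,\hat D)\le\mathbb E\,\mathrm{dist}(\hat D',\hat D)$.

For each item, draw $N$ pairs of points, and let fair coins assign one point of each pair to each sample. Condition on the points, and let $\mu_i$ be uniform on them. Then $\hat D_i=(1+\zeta_i)\mu_i$ and $\hat D_i'=(1-\zeta_i)\mu_i$, where $\zeta_i=\pm1$ records the assignment.

Let $V_k\subseteq L_2(\mu_i)$ consist of the functions that are affine in the value on each of the $k$ cells. Then $V_1\subseteq V_2\subseteq V_4\subseteq\dots\subseteq V_{2N}=L_2(\mu_i)$. The orthogonal complement of $V_k$ in $V_{2k}$ has an orthonormal basis of functions supported on single cells, at most two per cell. Call this level $k$. Also fix an orthonormal basis of $V_1$.

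Each coefficient of $\zeta_i$ is subgaussian with variance proxy $1/N$. Let $\Gamma$ be the least number such that, for all items and all $k$, the level-$k$ coefficients have absolute value at most $\Gamma\sqrt{\ln(2mk)/N}$. Here we count $V_1$ with $k=1$. A union bound gives $\mathbb E\Gamma=O(1)$.

The level-$k$ component of $\zeta_i$ has the two vanishing moments required by Lemma 5. Its mean square on each cell is at most $2\Gamma^2k\ln(2mk)/N$. Apply Lemma 5 to the levels $k\le m$, and (6) to the levels $k>m$, whose contributions decay geometrically. The $V_1$ components have mean zero, and we bound them by Cauchy–Schwarz. For every set $J$ of items and every menu on $J$, we obtain
$$\Big|\mathbb E_\mu\Big[f\sum_{i\in J}\zeta_i\Big]\Big|\le O(\Gamma\log^7m)\sqrt{|J|K/N}.\tag{7}$$

Let $\Phi(t)$ be the mean of $f$ under $\times_i(1+t\zeta_i)\mu_i$, and put $\lambda=1-|t|$. Each factor is a mixture of $\mu_i$, with weight $\lambda$, and one of the two empirical marginals. Let $J$ be the random set of items that use $\mu_i$. Fixing the values outside $J$ leaves a menu on $J$.

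By the product rule, $\lambda\Phi'(t)$ is the average, over $J$ and the values outside $J$, of the expectation in (7). Since $\mathbb E\sqrt{|J|}\le\sqrt{\lambda m}$,
$$|\Phi'(t)|\le O(\Gamma\log^7m)\sqrt{mK/(\lambda N)}.$$
Integrating over $(-1,1)$ bounds $\mathrm{dist}(\hat D',\hat D)$. Taking expectations gives the first term of the theorem.

Finally, changing one of the $mN$ independent sampled values changes $\mathrm{dist}(D,\hat D)$ by at most $1/N$. McDiarmid's inequality [9] gives the second term. $\square$

### 5.2 Classifying the Cells

We begin the proof of Lemma 5. If $I\le K$, it follows from (6). If $k\le K$, it follows from the Cauchy–Schwarz bound $\sqrt d$. By (5), we may thus assume $K<I\le K^3$.

Subtract from $h_i$ the function $h_i\mathbb 1[|h_i|>K]$, centered on each cell. By (6), this changes the expectation by at most $2I/K\le2\sqrt{IK}$. From now on we use only the following properties of what remains:
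$$\mathbb E[h_i\mid c]=0,\quad\mathbb E[h_i^2\mid c]\le1,\quad|h_i|\le2K,\quad|\mathbb E[x_ih_i\mid c]|\le2(r_c-l_c)/K.\tag{8}$$

Cells of width zero contribute nothing. Every other cell has a **scale** $s$, the power of two for which its width lies in $(s/2,s]$. There are at most $b+1$ scales.

We next attach each such cell to a nearby reference value. Recall that a finite interval of positive integers has a unique element of largest $2$-adic valuation. Let $Q$ be the least power of two that is at least $16m$. For a given item, let $z_1\le\dots\le z_k$ be the right endpoints of its cells, with $z_0=-\infty$ and $z_a=\infty$ for $a>k$.

For a cell $c$ of scale $s$, let $a(R)$ be the index of largest valuation such that $z_{a(R)}\in[l_c-Rs,r_c+Rs]$. This valuation is nondecreasing in $R$ and is at most $\log_2k$. So we can choose $R\in\{Q,Q^2,\dots,Q^{1+\log_2k}\}$ with $a(R)=a(QR)=:a$.

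Let $T$ be the largest power of two dividing $a$. Call $z=z_a$ the **center** of $c$, and call $(z_{a-T},z_{a+T})$ the **territory** of this center. The territory contains $[l_c-QRs,r_c+QRs]$.

Group the cells of all items into **classes** according to $R$, $T$, the side of the center on which the cell lies, and $\log_2s$ modulo $\log_2(Q^2R)$. There are $O(\log^4m)$ classes. Fix one. We may assume that its cells lie to the right of their centers, since negating all values and complementing all bundles preserves choices.

A **site** $(z,s)$ is a nonempty set consisting of all cells in the class that share an item, a center $z$ and a scale $s$. The construction gives three properties.

- **(P1)** The cells of a site $(z,s)$ lie in $[z,z+2Rs]$. The territory of $z$ contains $[z-QRs/2,\,z+QRs]$.
- **(P2)** An item has at most $k/T$ centers. Their territories are disjoint, and each center has at most $T$ cells.
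- **(P3)** Distinct scales differ by a factor of at least $Q^2R$.

The **zone** of a site is $[z+s/8,\,z+QRs]$. By these properties, the zones of an item's sites are disjoint.

Give the cells of each site ranks $0,1,2,\dots$ from left to right. A cell of rank $\rho$ has $l_c\ge z+\rho s/2$. We split the class into $O(\log m)$ **parts**:

- the *near* part, consisting of ranks $0$ to $3$, for which we set $\kappa=1$;
- the *middle* parts, consisting of ranks in $[q\kappa,(q+1)\kappa)$, one for each $q\in\{4,5,6,7\}$ and each power of two $1\le\kappa\le K/8$;
- the *far* part, consisting of ranks at least $K$.

A near or middle part is *thin* if $T\le K$ or $\kappa b\le K$.

Fix a part, set $h_i=0$ outside its cells, and let $Y=\sum_ih_i$. To prove Lemma 5, it suffices to show
$$|\mathbb E[fY]|=O(\sqrt{IK\log m}).\tag{9}$$
We do this for thin and far parts below, and for the remaining parts in Appendix A.

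### 5.3 Localizing at the Thresholds

Give each cell a *window* $\chi_c:\mathbb R\to[0,1]$ that equals $1$ on $[l_c,r_c]$. Define
$$U_i=\sum_ch_i(x_i)\mathbb 1_c(x_i)\chi_c(\tau_i(x_{-i})),\qquad U=\sum_iU_i.$$
If $\chi_c(\tau_i)<1$, then $f$ is constant on $c$. Hence $\mathbb E[fY]=\mathbb E[fU]$, and it suffices to bound $\mathbb EU^2$.

With all coordinates other than $i\ne j$ fixed, the cross term factors:
$$\mathbb E[U_iU_j]=\sum_{c,c'}\mathbb E_{x_i}\big[h_i\mathbb 1_c\,\chi_{c'}(\tau_j)\big]\cdot\mathbb E_{x_j}\big[h_j\mathbb 1_{c'}\,\chi_c(\tau_i)\big].\tag{10}$$
Here $c$ ranges over cells of $i$, and $c'$ over cells of $j$. The moment conditions make these factors small.

**Lemma 6.** Let $\psi$ be continuous and piecewise affine, with $O(1)$ breakpoints, total variation $O(1)$, and Lipschitz constant $O(1/(\rho s))$, where $\rho\le K$. Over the cells of item $i$ of scale $s$,
$$\sum_c|\mathbb E[h_i\mathbb 1_c\psi(x_i)]|=O(1/(k\rho)).$$

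*Proof.* Only $O(1)$ cells have a breakpoint in their interior. On each of them $\psi$ varies by $O(1/\rho)$, so each contributes $O(1/(k\rho))$. By (8), any other cell contributes at most $2/(kK)$ times the variation of $\psi$ across it. $\square$

**Lemma 7.** Inequality (9) holds for thin parts and for the far part.

*Proof.* *Thin parts.* For a cell of site $(z,s)$, let the window equal $1$ on $[z,z+2Rs]$ and fall linearly to zero over a distance $QRs/2$ on each side. It is supported in the territory of $z$.

Each center has at most $8K$ cells of the part, either because $T\le K$ or because $4\kappa(b+1)\le8K$. So at most $8K$ windows of an item are nonzero at any threshold. This gives $\sum\mathbb EU_i^2\le8IK$.

For cells of scales $s$ and $s'$, the term in (10) has absolute value at most
$$\frac{2s}{kQRs'}\cdot\frac{2s'}{kQRs}\le\frac4{k^2Q^2}.$$
All cross terms together therefore contribute at most $1$.

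*The far part.* Divide each site into blocks of ranks $[qK,(q+1)K)$, $q\ge1$. Each nonempty block is preceded by $K$ cells, so an item has at most $k/K$ blocks. All cells in a block share one window. It equals $1$ on the block's convex hull and falls linearly to zero over a distance $Ks/4$ on each side.

This window is supported in the site's zone. Nonconsecutive blocks of a site are at least $Ks/2$ apart. So at most two block windows of an item are nonzero at any threshold, and $\sum\mathbb EU_i^2\le2IK$.

Group (10) by blocks, and first consider blocks of equal scale. By Lemma 1, a window composed with a threshold satisfies Lemma 6 with $\rho=K$. For a fixed block of $i$, the first factor is thus $O(1/(kK))$. The absolute values of the second factors sum to $O(1/(kK))$ over all blocks of $j$. These terms total $O(1/(kK^3))$.

For blocks of different scales, (P3) bounds one factor by $4/(kQ^2)$, and the other is at most $K/k$. These terms total $O(Q^{-2})$. Summing over pairs of items and using $K^4\ge m$,
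$$\mathbb EU^2=O\left(IK+\frac{d^2}{kK^3}+1\right)=O(IK).\qquad\square$$

## 6 Several Bidders: Sequential Posted Prices with Entry Fees

A sequential posted price mechanism with entry fees (SPEM) visits $n$ independent bidders in order. Each faces nonnegative item prices and a nonnegative entry fee, which may depend on the set of unsold items. With $\tilde O(n^2m^2/\epsilon^2)$ samples, [4, Theorem 3] estimates the revenue of all SPEMs to within $\epsilon m$. Theorem 2 improves the dependence on $m$.

**Corollary 1.** Suppose $n$ constrained additive bidders have independent $b$-bit item values. Then
$$O\left(\frac{n^2m\,(K\log^{14}m+\log(n/\delta))}{\epsilon^2}\right)$$
samples suffice, with probability at least $1-\delta$, to estimate the revenue to within $\epsilon m$ simultaneously for all SPEMs and all constraints.

*Proof.* Apply Theorem 2 to each bidder with accuracy $\epsilon/n$ and failure probability $\delta/n$. Couple the executions under the true and empirical distributions, one bidder at a time. While they agree, the next bidder faces the same menu in both. They therefore diverge with probability at most $\epsilon$. Total revenue always lies in $[0,m]$. $\square$

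By Theorem 1, for $b\ge12\log_2m$ this dependence on $m$ is optimal up to logarithmic factors, already when $n=1$.

## Appendix

## A Missing Details from Section 5

We prove (9) for near and middle parts that are not thin. For these, $T>K$ and $\kappa b>K$. Hence (5) gives
$$\kappa K^3\ge m.\tag{11}$$

### A.1 Revealing the Values in Rounds

For each item we will choose disjoint *spans*. Each span is a union of cells, and together they cover the item's cells in the part. We assign the spans to at most $m^2$ rounds, so that each center has at most $8\kappa$ cells of the part in any one round.

Let $\mathcal F_0$ reveal the span containing each $x_i$, or the point $x_i$ itself if it lies in no span. Let $G_\ell$ be the set of items whose revealed span belongs to round $\ell$. Let $\mathcal F_\ell$ also reveal the points of the items in $G_1,\dots,G_\ell$. Given $\mathcal F_{\ell-1}$, the unrevealed points are independent and uniform on their spans. In round $\ell$, we call the items of subsequent rounds *late*.

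Put $Y_\ell=\sum_{i\in G_\ell}h_i$ and $f_\ell=\mathbb E[f\mid\mathcal F_\ell]$. Let $\Lambda=C\kappa K\log m$ for a large constant $C$, and let $\bar Y_\ell$ be $Y_\ell$ clipped to $[-\Lambda,\Lambda]$. Define
$$F_\ell=\mathbb E[\bar Y_\ell\mid\mathcal F_{\ell-1},f_\ell].$$

**Lemma 8.** We have $\sum_\ell\Lambda\,\mathbb E|Y_\ell-\bar Y_\ell|\le1$ and $|\mathbb E[fY]|\le1+(\sum_\ell\mathbb EF_\ell^2)^{1/2}$.

*Proof.* Unconditionally, $Y_\ell$ is a sum of independent centered variables bounded by $2K$. By (P2) and (11), its variance is at most $8\kappa m/T\le8\kappa^2K^2$. Bernstein's inequality and $|Y_\ell|\le2Km$ give the first claim.

The variable $Y_\ell$ is $\mathcal F_\ell$-measurable and has mean zero given $\mathcal F_{\ell-1}$. So $\mathbb E[fY_\ell]=\mathbb E[(f_\ell-f_{\ell-1})Y_\ell]$. Replacing $Y_\ell$ by $\bar Y_\ell$ costs at most $1$ in total, and replacing $\bar Y_\ell$ by $F_\ell$ costs nothing. Now use Cauchy–Schwarz and $\sum\mathbb E(f_\ell-f_{\ell-1})^2\le1$. $\square$

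### A.2 The Near Part

Here we split the part into $O(\log m)$ smaller parts and prove (9) for each. The total number of parts in a class remains $O(\log m)$.

Number the scales that occur in the class, over all items, in decreasing order. There are at most $dk\le m^2$ of them. For a site $(z,s)$, let $s'$ be the next smaller scale that occurs with the same item and center. The site's *lifetime* is the integer interval from the index of $s$ to the index of $s'$. If there is no $s'$, it runs to the last index.

The *pivot* of a lifetime is its element of largest $2$-adic valuation. Split the near part by this valuation. Within one resulting part, lifetimes with different pivots are disjoint, because an integer of larger valuation lies between the pivots.

**Lemma 9.** Inequality (9) holds for each of these parts.

*Proof.* Take single cells as spans, and pivots in increasing order as rounds. An index lies in at most two lifetimes with a given center. So each center has at most eight cells in a round.

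Suppose $i\in G_\ell$ has its point in cell $c$ of site $(z,s)$. Call $i$ *critical* if some setting of the late items within their spans puts $\tau_i$ in $[l_c,r_c]$. This does not depend on the position of $x_i$ within $c$. If $i$ is not critical, then $f_\ell$, and hence $F_\ell$, is constant as $x_i$ ranges over $c$. By (8),
$$\mathbb E[F_\ell Y_\ell]\le\Lambda\cdot\mathbb E\,\#\{i\in G_\ell:i\text{ is critical}\}.$$

Suppose $s'$ exists. By (P1) and (P3), a cell of site $(z,s')$ lies between $z$ and $c$, so $l_c\ge z+s'/2$. Every late item has scale at most $s'/(Q^2R)$. Together they move $\tau_i$ by at most $s'/8$. A critical item therefore has its actual threshold in $[z+s'/4,\,z+QRs]$. If $s'$ does not exist, there are no late items, and the threshold of a critical item lies in $[z,z+QRs]$.

These intervals lie in the territory of $z$. By (P3), only those of consecutive sites with the same center can meet. Given $x_{-i}$, at most eight cells can therefore make item $i$ critical. The expected number of critical items over all rounds is at most $8I$. Thus
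$$\sum_\ell\mathbb EF_\ell^2=\sum_\ell\mathbb E[F_\ell\bar Y_\ell]\le8\Lambda I+1=O(IK\log m),$$
and Lemma 8 completes the proof. $\square$

### A.3 The Middle Parts

The cross terms in (10) can be large when the bidder occasionally drops many items together. We handle this by deleting the options that drop too many.

**Lemma 10.** Inequality (9) holds for every middle part that is not thin.

*Proof.* Consider a site that meets the part, and call its cells in the part the *core*. The core is preceded in rank by three full blocks of $\kappa$ cells. From left to right, call them the *base*, the *ramp* and the *buffer*. These four blocks form the site's span. The span has between $3\kappa$ and $4\kappa$ cells and lies in $[z+s/2,\,z+2Rs]$. The rounds are the scales in decreasing order.

Fix a round $\ell$ with scale $s$, and an atom of $\mathcal F_{\ell-1}$. Except in (12) and in the final summation, expectations are conditional on this atom. Let $z_i$ now denote the center of the span of $i\in G_\ell$.

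Fix reference points for the late items. In any menu, moving the late items within their spans changes a threshold by at most $2ms/Q^2\le s/8$. Moving all unrevealed items changes it by at most $2mRs$.

*Step 1: counting omitted items.* Call $i\in G_\ell$ *lost* if $\tau_i>z_i+2Rs$ throughout the atom. A lost item is never bought. Call the other items of $G_\ell$ *open*. They satisfy $\tau_i\le z_i+QRs$ throughout the atom.

Let $A_\ell$ count the open items whose threshold is at least $z_i+s/4$ when the late items are at their reference points. An omitted open item has $\tau_i>x_i\ge z_i+s/2$. Hence, for every setting of the late items, the chosen option omits at most $A_\ell$ open items.

Every item counted by $A_\ell$ has its actual threshold in the zone of its site. An item's zones are disjoint, and its threshold does not depend on its own point. So, unconditionally,
$$\sum_\ell\mathbb EA_\ell\le4\kappa I.\tag{12}$$

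*Step 2: truncating the menu.* Put $\Delta=\Lambda\kappa^2$. We will show that on each atom
$$\mathbb EF_\ell^2=O\Big((1+\Lambda/\kappa^2)\,\mathbb EA_\ell+\Lambda\,\mathbb E|Y_\ell-\bar Y_\ell|\Big).\tag{13}$$

Delete every option that contains a lost item or omits more than $\Delta$ open items, by raising its price prohibitively. If no option would survive, then $A_\ell>\Delta$ throughout the atom, and (13) follows from $|F_\ell|\le\Lambda$.

Otherwise, define $g$ from the truncated menu as $f_\ell$ was defined from the original one. Then $g=f_\ell$ whenever $A_\ell\le\Delta$. The truncated menu's choice always omits at most $\min\{A_\ell,\Delta\}$ open items.

Let $\tau_i'$ be the thresholds of the truncated menu, with the late items at their reference points. For an open item, let $[\alpha_i,\beta_i]$ be the convex hull of its ramp. Let $\chi_i$ be $0$ below $\alpha_i$, equal to $1$ above $\beta_i$, and linear between them. Set
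$$U=\sum_{i\text{ open}}U_i,\qquad U_i=h_i(x_i)\chi_i(\tau_i').$$

The variable $g$ does not depend on the lost items. If $\chi_i(\tau_i')<1$, the buffer keeps the threshold below the core for every setting of the late items. In that case $g$ is constant as $x_i$ ranges over the core. Therefore $\mathbb E[Y_\ell\mid g]=\mathbb E[U\mid g]$.

*Step 3: the second moment.* For open $i$, let $\pi_i=\Pr[\tau_i'\ge\alpha_i]$. Independently of this event, $x_i$ lies in its base with probability at least $1/4$. If both occur, the truncated menu omits $i$ at the reference setting. Hence
$$\sum_i\mathbb EU_i^2\le\sum_i\pi_i\le4\,\mathbb EA_\ell.$$

Now fix all points except those of two open items $i$ and $j$. As in (10), the cross term is
$$\mathbb E_{x_i}[h_i\chi_j(\tau_j')]\cdot\mathbb E_{x_j}[h_j\chi_i(\tau_i')].$$
Each cell now has probability at most $1/(3\kappa)$ in place of $1/k$. By Lemma 6 with $\rho=\kappa$, the product is $O(\kappa^{-4})$.

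Suppose the product is nonzero. Then $\chi_i\circ\tau_i'$ is nonconstant across a core cell of $j$, and symmetrically with $i$ and $j$ exchanged. Identify each block with its convex hull. The interior of the segment in Lemma 1(b) then contains a point of $\mathrm{ramp}_i\times\mathrm{core}_j$ and a point of $\mathrm{core}_i\times\mathrm{ramp}_j$. Between these two points, it crosses the entire buffer of $j$.

Let $E_{ij}$ be the event that $\tau_i'$ lies between $\alpha_i$ and the right end of $i$'s core, and that the options on the two sides of $\tau_i'$ disagree on $j$. When the product is nonzero, $E_{ij}$ holds for every $x_j$ in the buffer, which has probability at least $1/4$. Averaging over the fixed points gives
$$|\mathbb E[U_iU_j]|=O(\kappa^{-4})\Pr[E_{ij}].$$

On $E_{ij}$, both options are chosen at points of $i$'s span, so both survived the truncation. They disagree on at most $2\Delta$ open items. Thus $\sum_j\Pr[E_{ij}]\le2\Delta\pi_i$, and
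$$\mathbb EU^2=O(1+\Delta/\kappa^4)\,\mathbb EA_\ell.\tag{14}$$

*Step 4: returning to the original menu.* On the atom, write $F_\ell=\varphi(f_\ell)$, where $\varphi$ is extended to all reals with $|\varphi|\le\Lambda$. Let $p=\Pr[A_\ell>\Delta]\le\mathbb EA_\ell/\Delta$. Then
$$\begin{aligned}\mathbb EF_\ell^2=\mathbb E[\bar Y_\ell\varphi(f_\ell)]&\le\mathbb E[U\varphi(g)]+2\Lambda^2p+\Lambda\,\mathbb E|Y_\ell-\bar Y_\ell|\\&\le\tfrac12\mathbb EU^2+\tfrac12\left(\mathbb EF_\ell^2+\Lambda^2p\right)+2\Lambda^2p+\Lambda\,\mathbb E|Y_\ell-\bar Y_\ell|.\end{aligned}$$
Since $\Delta/\kappa^4=\Lambda^2/\Delta=\Lambda/\kappa^2$, this and (14) prove (13).

Average (13) over atoms and sum over rounds. By (12) and Lemma 8,
$$\sum_\ell\mathbb EF_\ell^2=O(\kappa I+\Lambda I/\kappa+1)=O(IK\log m).$$
Lemma 8 now gives (9). $\square$

Lemmas 7, 9 and 10 cover all $O(\log^5m)$ parts. Summing (9) over them proves Lemma 5, and completes the proof of Theorem 2.
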